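# HOW SLOWLY REGULARIZED SECOND-ORDER DIFFERENTIAL EQUATION SYSTEMS CAN FORGET THEIR INITIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajba proved that all trajectories of two Tikhonov-regularized continuous Fletcher–Reeves models tend to the same minimizer. We determine how slowly two trajectories can approach each other. Take constant friction $\gamma$, constant gradient coefficient $\alpha$ and regularization $(1+t)^{-\ell}$ with $0<\ell<1$. In the general model with $\gamma>1$ the distance is $O(\exp(-ct^{1-\ell}))$. The same holds in the simplified model, the regularized heavy ball, if the gradient is $L$-Lipschitz and $\alpha L\le\gamma^2$. For every larger $L$ the worst-case rate over convex functions is exactly $1/t$. It is attained along a sequence of times, in dimension four, for open sets of initial data. For power-type coefficients in a range that includes Hajba's examples for the simplified model, we characterize all regular lower bounds on the distance.

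## 1. Introduction

Throughout, $f:\mathbb R^n\to\mathbb R$ is a convex function with locally Lipschitz gradient, and the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

is assumed to be solvable. Its solution of least norm is denoted by $x_*$.

Hajba [10] studied two continuous versions of the Fletcher–Reeves iteration for (1.1). The general model evaluates the gradient at $x+\dot x$, and the simplified model evaluates it at $x$. He added a Tikhonov term to make the outcome independent of the starting point, and proved that both models converge to $x_*$. Hence the distance

$$d(t)=\|x_1(t)-x_2(t)\|$$

between two trajectories of the same model tends to zero. We ask how far this conclusion can be improved.

The answer separates the two models. Take constant coefficients $\alpha,\gamma$ and the regularization parameter $(1+t)^{-\ell}$, $0<\ell<1$. In the general model with $\gamma>1$, the distance decays faster than every power of $t$. For the simplified model we prove

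$$d(t)=O(1/t),\qquad\int^\infty t\,d(t)^2\,dt<\infty.\tag{1.2}$$

Our main result is a converse. If $L>\gamma^2/\alpha$, every sufficiently regular function satisfying (1.2) is eventually a lower bound for $d$, for some convex $f$ on $\mathbb R^4$ with $L$-Lipschitz gradient. The example has two trajectories with a common limit. Each attracts its neighbours rapidly, yet the two approach each other slowly. For the variable coefficients specified in Section 2, the rate $1/t$ becomes $1/\int^t\gamma$. No smoothness beyond a Lipschitz gradient is claimed for the examples (see Section 4.2).

Convergence of the regularized heavy ball is due to Attouch and Czarnecki [4]. The best earlier bounds on $d$ that we know for general convex $f$ come from estimating the distance to the Tikhonov path [1, 11]. For friction proportional to $t^{-q}$, $0<q<1$, and regularization $t^{-2q}$, they give $O(t^{-(1-q)/2})$. We obtain $O(t^{-(1-q)})$ and prove it optimal. Models that evaluate the gradient at an extrapolated point are now called systems with implicit Hessian damping [3, 12].

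For a fixed strongly convex function, contraction of the heavy ball flow is known to hold under large friction, and it can fail under small friction [8, 13]. Our fast estimate for the simplified model adapts that known argument. Failure of contraction does not, however, determine the eventual behaviour of two fixed trajectories for one fixed function. The new results here are the universal upper bound and the matching examples.

The upper bound compares the second-order system with a gradient flow, as Chill and Haraux [7] did for linear equations. We average over the future of that flow, a device suggested by the noncausal multipliers of Zames and Falb [15]. The examples use smooth convex interpolation [5, 14]. Goujaud, Taylor and Dieuleveut [9] used rotating orbits and interpolation to produce cycles of the discrete heavy ball method.

## 2. The second-order models and auxiliary lemmas

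Let $\alpha,\gamma,\lambda$ be positive smooth functions on $[t_0,\infty)$, and put $F(x,t)=f(x)+\frac12\lambda(t)\|x\|^2$. The *regularized general model* (RG-FR) and the *regularized simplified model* (RS-FR) of [10] are

$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla_xF(x+\dot x,t)=0,\tag{2.1}$$

$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla_xF(x,t)=0.\tag{2.2}$$

As in [10], the initial position and velocity are arbitrary. Trajectories exist on $[t_0,\infty)$ by Gronwall's inequality. For (2.1) it is applied to $\|x-x_*\|^2+\|x+\dot x-x_*\|^2$, and for (2.2) to $\|\dot x\|^2/(2\alpha)+F(x,t)-\min f$. Set

$$\Gamma(t)=\int_{t_0}^t\gamma,\qquad\Lambda(t)=\int_{t_0}^t\frac{\alpha\lambda}{\gamma}.$$

A smooth function $\varphi$ has *power type* and *order* $p$ if, for some $c\ne0$, we have $r^{-p}\varphi(rt)\to ct^p$ as $r\to\infty$, locally uniformly in $t>0$ together with all derivatives. Nonzero linear combinations of powers of $1+t$ are examples. The class is preserved by products and quotients, by differentiation if $p\neq0$, and by integration if $p>-1$. One may also substitute, or invert, an increasing member of positive order.

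For the simplified model we assume:

**(H)** The functions $\alpha,\gamma,\lambda$ have power type, and
$$\lambda\to0,\qquad\alpha\lambda=O(\gamma^2),\qquad t\alpha\lambda/\gamma\to\infty.$$

Then $t\gamma\to\infty$, and both $\Gamma$ and $\Lambda$ grow like positive powers of $t$. The limit $a_\infty=\lim\alpha/\gamma^2$ exists in $[0,\infty]$.

A positive $C^3$ function $W$, defined for large $t$, is called *regular* if

$$W^{(j)}=O(\dot\Lambda^jW),\qquad j=1,2,3.$$

Since $t\dot\Lambda\to\infty$, every product of powers of $t$ and $\log t$ is regular.

We first normalize the friction. Changes of time of this kind are used in [2].

**Lemma 2.1.** *Under (H), there is a change of time $s=s(t)$, with $ds/dt\sim\gamma$, which transforms (2.2) into*

$$x''+x'+a(s)\nabla f(x)+\varepsilon(s)x=0,\qquad\varepsilon=a\lambda.\tag{2.3}$$

*It has the following properties:*

1. *$a,\lambda,\varepsilon$ have power type in $s$, $\varepsilon$ is bounded, $s\varepsilon\to\infty$, and $\int^s\varepsilon\sim\Lambda(t)$;*
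2. *$a\sim\alpha/\gamma^2$, with equality if $\gamma$ is constant;*
3. *every regular $W$ satisfies $d^jW/ds^j=O(\varepsilon W)$ for $j=1,2,3$.*

*Proof.* Let $\varphi=(1/\gamma)\circ\Gamma^{-1}$ and

$$\theta(t)=\int_t^\infty e^{\Gamma(t)-\Gamma(\tau)}d\tau=\int_0^\infty e^{-r}\varphi(\Gamma(t)+r)\,dr.$$

By dominated convergence, $\theta$ has power type and $\theta\sim1/\gamma$. Also $\dot\theta=\gamma\theta-1$. Put $s=1+\int_{t_0}^t1/\theta$. Then $x''+x'=\theta^2(\ddot x+\gamma\dot x)$, which gives (2.3) with $a=\alpha\theta^2$.

Statements (1) and (2) follow from (H) and $s\sim\Gamma\asymp t\gamma$. For (3), use $d/ds=\theta\,d/dt$, $\theta\dot\Lambda\sim\varepsilon$, $\dot\theta\to0$ and $\theta\ddot\theta\to0$. □

When working with (2.3), we denote its time variable by $t$ again. We shall use the following comparison. If $k\ge0$ and $ct\varepsilon\ge4$ on $[T,\infty)$, then

$$\dot V\le-c\varepsilon V+k\varepsilon t^{-2}\quad\Longrightarrow\quad V(t)\le V(T)e^{-c\int_T^t\varepsilon}+\frac{2k}{ct^2}.\tag{2.4}$$

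It holds because $2k/(ct^2)$ is a supersolution.

The first assertion of the next lemma is known [5, 14]. The second will show that our examples are stable.

**Lemma 2.2.** *Let $L>0$, and let $(x_i,g_i,\phi_i)$ be a nonempty family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that, for all $i,j$,*

$$I(j,i):=\phi_j-\phi_i-\langle g_i,x_j-x_i\rangle-\frac1{2L}\|g_i-g_j\|^2\ge0.$$

*Then there is a convex function $f$ with $L$-Lipschitz gradient such that:*

1. *$\nabla f(x_i)=g_i$ for every $i$;*
2. *if an index $j$ and a finite convex function $\psi$ satisfy $I(j,i)\ge\psi(g_i-g_j)$ for all $i$, then*
$$\langle\nabla f(x)-g_j,x-x_j\rangle\ge\psi(\nabla f(x)-g_j)\quad\text{for all }x.$$

*Proof.* Put

$$c_i=\langle g_i,x_i\rangle-\phi_i-\frac{\|g_i\|^2}{2L},\qquad l_j(v)=c_j+\langle x_j-g_j/L,\,v-g_j\rangle.$$

Expanding gives $c_i-l_j(g_i)=I(j,i)$. Let $k$ be the supremum of all finite convex functions whose value at each $g_i$ is at most $c_i$. Then $k\ge l_j$ and $k(g_j)=c_j$, so $x_j-g_j/L\in\partial k(g_j)$.

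Let $f$ be the Fenchel conjugate of $k+\|\cdot\|^2/(2L)$. It is convex with $L$-Lipschitz gradient, and $\nabla f(x)=v$ exactly when $x-v/L\in\partial k(v)$. This proves (1).

In the situation of (2), put $v=\nabla f(x)$. Then

$$k(v)\ge l_j(v)+\psi(v-g_j),\qquad c_j\ge k(v)+\langle x-v/L,\,g_j-v\rangle.$$

Adding these gives $\langle v-g_j,x-x_j\rangle\ge\psi(v-g_j)+\|v-g_j\|^2/L$. □

## 3. Merging theorems for the regularized models

For two trajectories we write $\delta=x_1-x_2$, so that $d=\|\delta\|$. The positive constants $c,C$ may change from line to line.

### 3.1. The general model

The hypotheses of the following elementary estimate are among those of [10, Proposition 3.2]. Its Lyapunov function is essentially the one used there.

**Proposition 3.1.** *Assume that $\alpha\lambda$ is bounded, $\gamma$ is nonincreasing and $\inf\gamma>1$. Then any two trajectories of (2.1) satisfy $d=O(e^{-c\Lambda})$, where $c>0$ depends only on the parameter functions.*

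*Proof.* Put $z=\delta+\dot\delta$ and $V=\|z\|^2+(\gamma-1)\|\delta\|^2$. Monotonicity of $\nabla f$ gives

$$\dot V\le-2(\gamma-1)\|\dot\delta\|^2-2\alpha\lambda\|z\|^2.$$

Since $V\le C(\|z\|^2+\|\dot\delta\|^2)$, we obtain $\dot V\le-c\dot\Lambda V$. □

### 3.2. The simplified model: upper bounds

**Lemma 3.2.** *Assume (H). For two trajectories of (2.3), put*

$$q=a\big(\nabla f(x_1)-\nabla f(x_2)\big),\qquad U=\|\delta+\dot\delta\|^2+\|\dot\delta\|^2+2\varepsilon\|\delta\|^2.$$

*There are $c$ and $T$, depending only on the parameter functions, such that $\dot U\le-c\varepsilon U$ at every time $t\ge T$ at which $\|q\|^2\le\langle q,\delta\rangle$.*

*Proof.* From $\ddot\delta=-\dot\delta-q-\varepsilon\delta$ we get

$$\tfrac12\dot U=-\langle q,\delta\rangle-2\langle q,\dot\delta\rangle-\|\dot\delta\|^2-(\varepsilon-\dot\varepsilon)\|\delta\|^2.\tag{3.1}$$

At the times in question this is at most $-\|\dot\delta+q\|^2-\frac12\varepsilon\|\delta\|^2$. Moreover $\|q\|\le\|\delta\|$, so $U\le C(\|\dot\delta+q\|^2+\|\delta\|^2)$. □

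**Proposition 3.3.** *Assume (H). There are $c,C>0$, depending only on the parameter functions, such that any two trajectories of (2.2) have the following properties:*

1. *$d(t)\le C\|x_*\|/\Gamma(t)+O(e^{-c\Lambda(t)})$;*
2. *$\int^\infty\gamma\,\Gamma\,d^2\,dt<\infty$;*
3. *if $\nabla f$ is $L$-Lipschitz, and either $a_\infty L<1$, or $\alpha,\gamma$ are constant and $\alpha L\le\gamma^2$, then $d=O(e^{-c\Lambda})$.*

*Proof.* We work with (2.3). In case (3) we have $aL\le1$ for large $t$, so cocoercivity of $\nabla f$ gives $\|q\|^2\le\langle q,\delta\rangle$. Since $d^2\le2U$, Lemma 3.2 proves (3).

For (1) and (2), we compare every trajectory with one fixed first-order trajectory. Put $R=\|x_*\|$ and $\nu=R/t$. Below, $c$ and $C$ depend only on the parameter functions.

*Step 1: the comparison flow.* Define

$$\Phi_t=af+\tfrac12\varepsilon\|\cdot\|^2,\qquad\Psi_t=\Phi_t-\partial_t\Phi_t=b\big(f+\tfrac12\mu\|\cdot\|^2\big).$$

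Here $b=a-\dot a\sim a$ and $\mu=\lambda-a\dot\lambda/b\sim\lambda$ have power type and are positive for large $t$. Since $\mu$ has negative order, for large $t$ we have

$$\partial_t\Psi_t=\kappa\Psi_t-\tfrac12\sigma\|\cdot\|^2,\qquad\kappa=\dot b/b=O(1/t),\qquad0<\sigma=-b\dot\mu\le C\varepsilon/t.\tag{3.2}$$

Fix a large $T_0$ and solve $\dot u=-\nabla\Psi_t(u)$ with $u(T_0)=x_*$. Then

$$\tfrac12\tfrac{d}{dt}\|u-x_*\|^2\le-b\mu\|u-x_*\|\big(\|u-x_*\|-R\big),$$

so $\|u\|\le2R$. The function $\dot u$ is locally Lipschitz. Monotonicity of $\nabla f$ and (3.2) give, almost everywhere,

$$\tfrac d{dt}\|\dot u\|^2\le-2(b\mu-\kappa)\|\dot u\|^2+2\sigma\langle u,\dot u\rangle\le-\varepsilon\|\dot u\|^2+C\varepsilon\nu^2.$$

As $\|\dot u(T_0)\|\le CR$, (2.4) yields the following first-order estimate (compare [6]):

$$\|\dot u\|\le C\nu.\tag{3.3}$$

*Step 2: averaging over the future.* For a function $\varphi(t,\tau)$ put

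$$\mathcal A\varphi=\int_t^\infty e^{t-\tau}\varphi(t,\tau)\,d\tau.$$

All integrands below grow at most polynomially in $\tau$. Integration by parts and differentiation give

$$\mathcal A\varphi-\varphi(t,t)=\mathcal A\partial_\tau\varphi,\qquad\tfrac d{dt}\mathcal A\varphi=\mathcal A\partial_t\varphi+\mathcal A\varphi-\varphi(t,t).\tag{3.4}$$

The second identity needs no derivative in $\tau$. The first gives $\mathcal A\Psi_\tau=\Phi_t$ and $\mathcal A\nabla\Psi_\tau=\nabla\Phi_t$.

Let $x=x(t)$ be a trajectory. Write $u_\tau=u(\tau)$ and $G=\nabla\Phi_t(x)$. By convexity,

$$D(t,\tau):=\Psi_\tau(x)-\Psi_\tau(u_\tau)+\langle\dot u_\tau,x-u_\tau\rangle\ge0.$$

Set

$$P=\tfrac12\mathcal A\|x+\dot x-u_\tau\|^2,\quad Q=\mathcal AD,\quad Q_0=D(t,t),\quad m=\big(\mathcal A\|x-u_\tau\|^2\big)^{1/2}.$$

Since $\ddot x+\dot x=-G$, (3.4) gives

$$\dot P=-\mathcal A\langle G+\dot u_\tau,\,x+\dot x-u_\tau\rangle,\qquad\dot Q=\mathcal A\langle G+\dot u_\tau,\dot x\rangle+Q-Q_0.\tag{3.5}$$

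In the sum, the terms containing $\dot x$ cancel. Inserting the definition of $Q$ and using the strong convexity of $\Phi_t$, we get

$$\begin{aligned}\dot P+\dot Q&=\mathcal A\big[\Phi_t(x)+\langle G,u_\tau-x\rangle-\Psi_\tau(u_\tau)\big]-Q_0\\&\le-\tfrac12\varepsilon m^2-Q_0+S,\end{aligned}\tag{3.6}$$

where $S=\mathcal A[\Phi_t(u_\tau)-\Psi_\tau(u_\tau)]$.

*Step 3: the error terms.* Applying the first identity of (3.4) to $\Phi_t(u_\tau)-\Phi_\tau(u_\tau)$ gives

$$S=\mathcal A\langle\nabla\Phi_t(u_\tau)-\nabla\Phi_\tau(u_\tau),\,\dot u_\tau\rangle.$$

The difference of gradients equals

$$\big(a(t)-a(\tau)\big)\frac{a(\tau)\dot\lambda(\tau)u_\tau-\dot u_\tau}{b(\tau)}+a(t)\big(\lambda(t)-\lambda(\tau)\big)u_\tau.$$

Write $r=\tau-t$. We have $|a(t)-a(\tau)|\le C(1+r)^Ca(\tau)/t$, so the first term has norm at most $CR(1+r)^C/t^2$. The coefficient of $u_\tau$ in the second term is $\rho(t)r+O(r^2/t^2)$, where $\rho=-a\dot\lambda\asymp\varepsilon/t$. By (3.3),

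$$|S-\rho\dot J|\le CR^2t^{-3},\qquad J(t):=\tfrac12\int_0^\infty re^{-r}\|u(t+r)\|^2dr\in[0,2R^2].\tag{3.7}$$

Since $|\dot J|\le CR^2/t$, this also gives $|S|\le C\varepsilon\nu^2$.

Next let $\varphi=\Psi_\tau(x)-\Psi_\tau(u_\tau)=D-\langle\dot u_\tau,x-u_\tau\rangle$. Use (3.2), (3.3) and $\|x\|^2-\|u_\tau\|^2\ge2\langle u_\tau,x-u_\tau\rangle$ to obtain

$$\partial_\tau\varphi=\kappa\varphi-\tfrac12\sigma\big(\|x\|^2-\|u_\tau\|^2\big)+\|\dot u_\tau\|^2\le\frac CtD+C\nu\|x-u_\tau\|+C\nu^2.$$

Also $\|x-u_t\|\le m+C\nu$. Hence, for $t\ge T$ with $T\ge T_0$ large,

$$\begin{aligned}Q-Q_0&=\mathcal A\partial_\tau\varphi+\mathcal A\langle\dot u_\tau,x-u_\tau\rangle-\langle\dot u_t,x-u_t\rangle\\&\le\tfrac14Q+C\nu(m+\nu).\end{aligned}\tag{3.8}$$

*Step 4: the pointwise bound.* By (3.5), the function $N=\frac12\|\dot x\|^2+Q$ satisfies

$$\dot N=-\|\dot x\|^2+\langle\mathcal A\dot u_\tau,\dot x\rangle+Q-Q_0.$$

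Let $\bar\varepsilon=\sup\varepsilon$ and $V=P+Q+(\varepsilon/\bar\varepsilon)N$. In (3.6) use

$$-Q_0\le(\varepsilon/\bar\varepsilon)\big(-Q+(Q-Q_0)\big).$$

Together with (3.8), this gives

$$\dot V\le-\tfrac12\varepsilon m^2+S+\frac{\varepsilon}{\bar\varepsilon}\Big(-\|\dot x\|^2-\tfrac12Q+C\nu(\|\dot x\|+m+\nu)+\frac CtN\Big).$$

We have $V\le2(m^2+\|\dot x\|^2+Q)$. After enlarging $T$, Young's inequality therefore gives $\dot V\le-c\varepsilon V+C\varepsilon\nu^2$. We may assume $c\bar\varepsilon\le\frac12$ and $T\ge4$. By (2.4),

$$P+Q\le V\le C\nu^2+V(T)e^{-c\int_T^t\varepsilon}.\tag{3.9}$$

Furthermore,

$$\tfrac d{dt}m^2=2\mathcal A\langle x-u_\tau,\dot x-\dot u_\tau\rangle\le-m^2+4P+C\nu^2.$$

Both $t^{-2}$ and $e^{-c\int\varepsilon}$ have logarithmic derivative at least $-\frac12$. Thus

$$m^2\le C\nu^2+O\big(e^{-c\int_T^t\varepsilon}\big).$$

For two trajectories, Minkowski's inequality gives $d\le m_1+m_2$. Returning to the original time proves (1).

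*Step 5: the integral bound.* By (3.6) and (3.7),

$$\frac d{dt}\Big(\frac{P+Q}\rho-J\Big)\le-c\,t\,m^2+\frac C\varepsilon\big(P+Q+\nu^2\big).$$

By (3.9), the last term is $O(1/(t^2\varepsilon))$. It is integrable because $\varepsilon$ has order greater than $-1$. The differentiated quantity is at least $-2R^2$, so $\int^\infty t\,m^2dt<\infty$. In the original time this gives (2). □

### 3.3. The simplified model: lower bounds

**Proposition 3.4.** *Assume the following:*

1. *(H) holds, and $L>0$ satisfies $a_\infty L>1$;*
2. *$W$ is regular, $W=O(1/\Gamma)$ and $\int^\infty\gamma\,\Gamma\,W^2dt<\infty$.*

*Then there are a convex function $f:\mathbb R^4\to\mathbb R$, with a minimizer and an $L$-Lipschitz gradient, and two trajectories $x^\pm$ of (2.2) with these properties:*

1. *$\|x^+(t)-x^-(t)\|\ge2W(t)$ for all large $t$;*
2. *if $\alpha\lambda=o(\gamma^2)$, the initial data of $x^\pm$ have open neighbourhoods $\Omega^\pm\subset\mathbb R^8$ such that every trajectory from $\Omega^\pm$ satisfies $\|x-x^\pm\|=O(e^{-c\Lambda})$. In particular, $d\ge W$ eventually for every pair of initial data in $\Omega^+\times\Omega^-$.*

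*Proof.* We prescribe two curves, read their gradients from (2.3), and apply Lemma 2.2. In the time of (2.3),

$$W\le C/t,\qquad\int^\infty tW^2dt<\infty,\qquad|W^{(j)}|\le C\varepsilon W\quad(j=1,2,3).\tag{3.10}$$

Choose $p>0$ so small that $t^{2p}\lambda\to0$. If $\varepsilon\to0$, also require $t^{2p}\varepsilon\to0$. Adding $t^{-1-p}$ to $W$ preserves (3.10), so we may assume $W\ge t^{-1-p}$. Put

$$E=\lambda W^2,\qquad Y=\sqrt\varepsilon\,W=\sqrt{aE}.$$

Then $|Y^{(j)}|\le C\varepsilon Y$ for $j=1,2,3$. The functions $a,\lambda,W,E$ change by bounded factors on intervals of length one. Since $a_\infty>0$, the order of $a$ is nonnegative and $a\ge c$.

Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$. For $t\ge T$ define

$$x^\pm=(\xi,\pm\eta),\qquad\xi=R-\int_t^\infty\tau W(\tau)^2d\tau,\qquad\eta=(W,y),\qquad y=BYe^{\mathrm i\omega t}.$$

The constants $\omega,B,R,T$ will be chosen in this order. The required gradients are

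$$g^\pm=-\frac{\ddot x^\pm+\dot x^\pm+\varepsilon x^\pm}{a}=(g_0,\pm h),\qquad h=(h_1,h_2).$$

To both points $x^\pm(t)$ we assign the value $\phi(t)=\int_T^t\langle g^+,\dot x^+\rangle$.

The second coordinate separates the curves. The rotation will make the data at equal times compatible with convexity, and the drift $\xi$ will do so for different times.

*Step 1: the rotation.* We have $|h_1|+|\dot h_1|\le C\lambda W$, with $C$ independent of $\omega$ and $B$. Hence $h_1W-h_1^2/L\ge-CE$. Also $h_2=\zeta y/a$, where

$$\zeta=\omega^2-\mathrm i\omega-\varepsilon-\frac{\ddot Y+(1+2\mathrm i\omega)\dot Y}{Y}.$$

Therefore

$$\langle h_2,y\rangle-\frac{|h_2|^2}L=B^2E\Big(\operatorname{Re}\zeta-\frac{|\zeta|^2}{aL}\Big).$$

If $a_\infty<\infty$, then $\varepsilon\to0$ and the bracket tends to

$$\omega^2\Big(1-\frac{1+\omega^2}{a_\infty L}\Big).$$

This is positive for small $\omega>0$, because $a_\infty L>1$. If $a_\infty=\infty$, then $|\zeta|^2/a\to0$ for fixed $\omega$, while $\operatorname{Re}\zeta\ge\omega^2-C$ with $C$ independent of $\omega$. In that case we take $\omega$ large.

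In both cases we can then fix $B$ so that, for large $t$,

$$\langle h,\eta-h/L\rangle\ge E.\tag{3.11}$$

From now on, $c$ and $C$ may depend on $\omega,B,L,W$ and the parameter functions, but not on $R$ or $T$. The definitions give

$$\|h\|+\|\dot h\|\le C\sqrt{E/a},\qquad|y|+\|\dot\eta\|\le C\sqrt{aE}.\tag{3.12}$$

*Step 2: the drift.* We have $\dot\xi=tW^2\le C/t$ and $|\ddot\xi|+|\xi^{(3)}|\le C\varepsilon\dot\xi$. Differentiating $g_0=-\lambda\xi-(\ddot\xi+\dot\xi)/a$ gives

$$|\dot g_0+\dot\lambda\xi|\le C\lambda/t.$$

Moreover $-\dot\lambda\asymp\lambda/t$ and $|\dot\lambda|/\dot\xi\le Ct^{2p}\lambda\to0$. Thus, for $R$ large and then $T$ large,

$$\tfrac12R|\dot\lambda|\le\dot g_0\le2R|\dot\lambda|\le\tfrac12L\dot\xi\qquad(t\ge T).\tag{3.13}$$

In Lemma 2.2, let $j$ correspond to a time $s\ge T$ and $i$ to a time $t\ge T$. Then $I(j,i)=I_0+Z_+$ for points on the same curve, and $I(j,i)=I_0+Z_-$ for points on different curves. Here

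$$I_0=\int_t^s\big(g_0(\tau)-g_0(t)\big)\Big(\dot\xi(\tau)-\frac{\dot g_0(\tau)}L\Big)d\tau,$$

$$Z_\pm=\int_t^s\langle h,\dot\eta\rangle\,d\tau-\langle h(t),\pm\eta(s)-\eta(t)\rangle-\frac{\|h(t)\mp h(s)\|^2}{2L}.$$

Let $\Delta$ be the interval with endpoints $s$ and $t$. Integrating $|\dot\lambda|\ge c\lambda/t$ over an interval of length $\min(1,|\tau-t|)$ starting at $\min(\tau,t)$, we get

$$\tau|\lambda(\tau)-\lambda(t)|\ge c\min(1,|\tau-t|)\big(\lambda(\tau)+\lambda(t)\big).$$

By (3.13), for either order of $s$ and $t$,

$$I_0\ge cRM,\qquad M:=\int_\Delta\min(1,|\tau-t|)\big(\lambda(\tau)+\lambda(t)\big)W(\tau)^2d\tau.\tag{3.14}$$

*Step 3: the interpolation inequalities.*

**Case 1.** Suppose $|s-t|\le1$. Then $M\ge cE(t)(s-t)^2$. By (3.12),

$$Z_+=\int_t^s\langle h(\tau)-h(t),\dot\eta(\tau)\rangle\,d\tau-\frac{\|h(s)-h(t)\|^2}{2L}\ge-CE(t)(s-t)^2.$$

By (3.11) and (3.12),

$$\begin{aligned}Z_--Z_+&=2\langle h(t),\eta(s)-h(s)/L\rangle\\&\ge2E(t)-CE(t)|s-t|\ge E(t)-CE(t)(s-t)^2.\end{aligned}$$

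Thus $Z_+\ge-CM$ and $Z_-\ge E(t)-CM$.

**Case 2.** Suppose $|s-t|>1$. In (3.14), consider the unit subinterval next to $t$, its complement, and the subinterval of length $\frac12$ next to $s$. They give

$$M\ge c\Big(\int_\Delta E+E(t)+E(s)+\lambda(t)W(s)^2\Big).\tag{3.15}$$

At any single time, $|\langle h,\dot\eta\rangle|+|\langle h,\eta\rangle|+\|h\|^2\le CE$. This controls all of $Z_\pm$ except the mixed term, for which

$$|\langle h(t),\eta(s)\rangle|\le C\sqrt{E(t)}\,\Big(\lambda(t)+\frac{\varepsilon(s)}{a(t)}\Big)^{1/2}W(s).$$

If $s\ge t$, then $\varepsilon(s)\le C\varepsilon(t)$. If $s\le t$, then $a(s)\le Ca(t)$. In either case $\varepsilon(s)/a(t)\le C(\lambda(s)+\lambda(t))$. So (3.15) gives $|Z_\pm|\le CM$.

Combining the two cases with (3.14), for all sufficiently large $R$ we obtain

$$I(j,i)\ge\begin{cases}cRE(s)(s-t)^2&\text{on the same curve, if }|s-t|\le1,\\cE(s)&\text{otherwise.}\end{cases}\tag{3.16}$$

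Lemma 2.2 now supplies $f$. The curves $x^\pm$ solve (2.3) for $t\ge T$. They extend back to the initial time because $\nabla f$ is globally Lipschitz. Since $x^\pm\to(R,0,0)$ and $g^\pm\to0$, this common limit is a minimizer. Finally, $\|x^+-x^-\|\ge2W$, which proves (1).

*Step 4: both trajectories attract.* Suppose $\varepsilon\to0$. For $|s-t|\le1$, (3.12) and (3.13) give

$$a(s)\|g^\pm(t)-g^\pm(s)\|^2\le C\big(1+R^2s^{2p}\varepsilon(s)\big)E(s)(s-t)^2.$$

In the construction, take $R$ and then $T$ so large that this is dominated by the first line of (3.16). Also take $T$ so large that $\|g^\pm\|\le\frac12$ and Lemma 3.2 applies.

Put $r(s)=cE(s)/(2a(s))$, with $c$ from (3.16). Since $\|g_i-g_j\|\le1$, for every $i$ we have

$$I(j,i)\ge a(s)\min\big(\|g_i-g_j\|^2,\ 2r(s)\|g_i-g_j\|\big)\ge\psi(g_i-g_j),$$

where $\psi$ is the convex function

$$\psi(v)=\begin{cases}a(s)\|v\|^2,&\|v\|\le r(s),\\a(s)r(s)\big(2\|v\|-r(s)\big),&\|v\|\ge r(s).\end{cases}$$

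If $\|x-x^\pm(s)\|\le r(s)/L$, then $v=\nabla f(x)-g^\pm(s)$ has norm at most $r(s)$. Lemma 2.2(2) gives

$$\langle v,x-x^\pm(s)\rangle\ge a(s)\|v\|^2.$$

So Lemma 3.2 applies to the pair $(x,x^\pm)$ as long as the trajectory $x$ stays in this tube.

The radius $r(s)/L$ is bounded below by a power of $s$, whereas $e^{-c\int_T^s\varepsilon}$ decays faster than every power. Hence, if $U(T)$ is small enough,

$$2U(T)e^{-c\int_T^s\varepsilon}<r(s)^2/L^2\qquad(s\ge T),$$

where $c$ is the constant of Lemma 3.2. Up to the first exit time from the tube, the left side bounds $\|x-x^\pm\|^2$. Therefore no exit occurs, and the bound holds for all $s\ge T$. By continuous dependence, $U(T)$ is small on a neighbourhood of the initial data of $x^\pm$. Since $e^{-c\int\varepsilon}=o(W)$, statement (2) follows. □

Propositions 3.3 and 3.4 together give an exact test.

**Corollary 3.5.** *Assume (H) and $a_\infty L>1$, and let $W$ be regular. The following are equivalent:*

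1. *for some $n$ and some convex $f$ with a minimizer and an $L$-Lipschitz gradient, two trajectories of (2.2) satisfy $d\ge W$ eventually;*
2. *$W=O(1/\Gamma)$ and $\int^\infty\gamma\,\Gamma\,W^2dt<\infty$.*

## 4. Analysis and comparison of the models

### 4.1. Admissible parameters and rates

Every power-type triple allowed by [10, Proposition 3.3] satisfies (H). Indeed, with $\beta=-\gamma-\dot\alpha/\alpha$, the hypotheses there imply

$$\lambda\to0,\qquad t\lambda\to\infty,\qquad\alpha+\lambda/2\le-\beta\le C\alpha$$

for large $t$. Hence $\gamma\sim-\beta$, $\alpha\asymp\gamma$ and $\lambda=O(\gamma)$, which gives (H).

One admissible choice in Proposition 3.4 is

$$W=\frac1\Gamma\Big(\frac1{\log\Gamma}+\sqrt{\Sigma(\Lambda)}\Big),\qquad\Sigma(r)=\sum_{k\ge1}\operatorname{sech}(r-2^k).$$

The function $\Sigma$ is bounded, its derivatives are $O(\Sigma)$, and $\int_1^\infty\Sigma(r)\,dr/r<\infty$. Since $\gamma/\Gamma\asymp1/t\asymp\dot\Lambda/\Lambda$, the function $W$ satisfies all the assumptions. As $\Sigma(2^k)\ge1$, we obtain a single $f$ and a single pair of trajectories with

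$$\limsup_{t\to\infty}\Gamma(t)d(t)>0,\qquad d(t)\ge\frac1{\Gamma(t)\log\Gamma(t)}\quad\text{for all large }t.$$

So the bound $O(1/\Gamma)$ cannot be improved to $o(1/\Gamma)$. On the other hand, Proposition 3.3(2) forces $\liminf\Gamma d=0$.

### 4.2. The general model against the simplified model

Let $\alpha,\gamma$ be constant with $\gamma>\max(1,\alpha)$, and let $\lambda=(1+t)^{-\ell}$, $0<\ell<1$. Both convergence results of [10] then apply. For convex functions with $L$-Lipschitz gradient, our results on $d$ are as follows.

| | $\alpha L\le\gamma^2$ | $\alpha L>\gamma^2$ |
|---|---|---|
| RG-FR | $O(\exp(-ct^{1-\ell}))$ | $O(\exp(-ct^{1-\ell}))$ |
| RS-FR | $O(\exp(-ct^{1-\ell}))$ | $O(1/t)$, and in general not $o(1/t)$ |

Hajba expected the general model to converge faster [10, Section 4.2]. The table proves a worst-case advantage in the speed at which it forgets its initial data. It does not compare the distances to $x_*$.

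Slow merging is a nonlinear effect. If $f$ is quadratic, then $\delta$ is itself a trajectory for the homogeneous quadratic part of $f$, whose least-norm minimizer is $0$. Comparing it with the zero trajectory in Proposition 3.3(1) gives $d=O(e^{-c\Lambda})$.

When $a_\infty<\infty$, slow merging also requires some roughness of the Hessian. Suppose that $\nabla^2f$ is locally Lipschitz. Then $q=H\delta$, where

$$H=a\int_0^1\nabla^2f(x_2+r\delta)\,dr\succeq0.$$

In the time of (2.3), the proof of Proposition 3.3 shows that trajectories are bounded and that $\|\dot x\|\le\sqrt{2P}+m=O(1/t)$. Hence $\|\dot H\|=O(1/t)=o(\varepsilon)$ almost everywhere. By (3.1), for large $t$,

$$\tfrac12\tfrac d{dt}\big(U+2\langle H\delta,\delta\rangle\big)\le-\langle H\delta,\delta\rangle-\|\dot\delta\|^2-\tfrac12\varepsilon\|\delta\|^2,$$

and again $d=O(e^{-c\Lambda})$.

### 4.3. The heavy ball with vanishing friction

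If $\alpha/\gamma^2\to\infty$, no positive Lipschitz constant is small enough to exclude slow merging. This is the case for the family in [10, Section 4.1(B)(b)], where $\alpha,\gamma,\lambda$ all have order $-\ell$. Its sharp merging rate is $t^{-(1-\ell)}$.

The same applies to the systems of [1, 11],

$$\ddot x+\frac{\gamma_0}{t^q}\dot x+\nabla f(x)+\frac{\lambda_0}{t^\ell}x=0,\qquad0<q<1,\quad2q\le\ell<1+q,$$

with $\gamma_0,\lambda_0>0$. Their sharp merging rate is $t^{-(1-q)}$. Within this range, strengthening the Tikhonov term does not improve the worst-case order.

We have not treated the regime $\alpha\lambda/\gamma^2\to\infty$, or the borderline $a_\infty L=1$ with variable coefficients. We also do not know whether the lower bounds hold in dimensions below four, or for trajectories required to start at rest.
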